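\documentclass[onecolumn,pre,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}

\title{A worst-case barrier of order $m^{4/3}$ for edge rewiring\\ in bipartite graph ensembles with few butterflies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Preti, De Francisci Morales, and Riondato proved that rewirings of bounded size cannot connect every ensemble of bipartite graphs with fixed degrees and a fixed number of \emph{butterflies} (4-cycles). A natural remedy is to let the number of butterflies fluctuate. We determine, up to constant factors, how high it must be allowed to rise in the worst case. There are butterfly-free regular graphs with the same degrees and $m$ edges such that any sequence of degree-preserving rewirings from one to a copy of the other either rewires $\Omega(m)$ edges at once or visits a graph with $\Omega(m^{4/3})$ butterflies. This is a constant fraction of the number in a random graph of the same density. Conversely, any two bipartite graphs with the same degrees, $m$ edges, and at most $B$ butterflies are joined by two-edge swaps through graphs with $O(B+m^{4/3})$ butterflies. The lower bound also yields exponential worst-case mixing times in two canonical ensembles that penalize butterflies strongly enough, even if a step may remove a small constant fraction of the edges. The bounds are asymptotic, and we do not optimize their constants.
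\end{abstract}

\maketitle

\section{Introduction}

A property of an observed network is judged significant by comparing the network with samples from a null model. A micro-canonical null model fixes some statistics of the network exactly, and a canonical one fixes their expectations. Samples are usually drawn by Markov Chain Monte Carlo (MCMC), which works only if the moves of the chain connect the state space.

We study bipartite graphs $G=(L,R,E)$, and require isomorphisms to preserve the two sides. We write $\Gamma_G(v)$ for the set of neighbors of a node $v$, $\dd_G(v)$ for its degree, and $\cc_G(u,v)$ for the number of common neighbors of $u$ and $v$. The statistics of interest are the degrees and the count of the following motif.

\begin{definition}[Butterfly]
A \emph{butterfly} consists of two left nodes and two right nodes with all four edges between them. We write $\bb(G)$ for the number of butterflies of $G$, and $\bb_G(v)$ for the number that contain $v$.
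\end{definition}

Double counting and the inequality $t\le 1+\binom t2$, valid for integers $t\ge0$, give the following relations.

\begin{fact}\label{fact}
With sums over ordered pairs of distinct left nodes, $\sum\binom{\cc_G(u,v)}{2}=2\bb(G)$, and
\begin{align}
\sum \cc_G(u,v)&=\sum_{a\in R}\dd_G(a)(\dd_G(a)-1)\le |L|^2+2\bb(G),\label{eq:first}\\
\sum \cc_G(u,v)^2&=4\bb(G)+\sum_{a\in R}\dd_G(a)(\dd_G(a)-1).\label{eq:second}
\end{align}
The same holds with the sides exchanged.
\end{fact}

\begin{definition}[$q$-BSO]
A \emph{bipartite swap operation of size $q$}, or $q$-BSO, replaces $q$ edges by $q$ non-edges without changing any degree.
\end{definition}

When only the degrees are fixed, $2$-BSOs connect the state space~\cite{ryser}. Tabourier et al.~\cite{tabourier} proposed larger swaps for richer constraints. Preti, De Francisci Morales, and Riondato~\cite{preti} showed that no constant size suffices once $\bb(G)$ is also fixed. For their graphs with $m$ edges, the lower bound on the size has order $\sqrt m$.

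Samplers for motif constraints often relax the count. Some accept every graph inside a tolerance window~\cite{gim}. Others weight graphs by their count~\cite{foster,cooper}, or explore a range of counts and keep the samples with the desired one~\cite{fischer}. Nishimura~\cite{nishimura} found small disconnected ensembles with fixed triangle counts, and asked whether such obstructions also limit biased samplers. Hysteresis and potential bottlenecks have been reported for chains that reward triangles~\cite{foster,cooper}. For butterflies, we prove matching worst-case bounds on how high the count must be allowed to rise.

\section{Connectivity of the relaxed state space}

Suppose that a chain preserves the degrees and may visit any graph whose butterfly count is below some ceiling. How high must the ceiling be for the graphs of the original ensemble to communicate? Do larger swaps allow a lower ceiling?

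The example of Ref.~\cite{preti} does not answer these questions. Its two graphs share a biclique that holds all but $O(m)$ of their $\Theta(m^2)$ butterflies. Ordinary swaps outside this biclique join them with a relative error of only $O(1/m)$ in the count. Our first result is an obstruction that survives a far larger relaxation. Its proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:lower}
There is a universal constant $\gamma>0$ such that the following holds for all sufficiently large $n$. Let $d=\lceil(1-\gamma)\sqrt n\,\rceil$. Let $\cW_n$ be the set of graphs on $n$ left and $n$ right nodes with at least $(1-\gamma)n^{3/2}$ edges and at most $\gamma n^2$ butterflies. There are pairwise disjoint sets $\cA_p\subseteq\cW_n$, one for each prime $p$ with $\sqrt n<p\le(1+\gamma)\sqrt n$, such that:
\begin{enumerate}
\item $\cA_p$ is closed under isomorphism and contains a $d$-regular graph with no butterflies;
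\item if $G\in\cA_p$ and $G'\in\cW_n\setminus\cA_p$, then more than $\gamma n^{3/2}$ edges of $G$ are absent from $G'$.
\end{enumerate}
\end{theorem}

By the prime number theorem, there are $\Theta(\sqrt n/\ln n)$ such sets. The $d$-regular graphs have $m=dn\le n^{3/2}$ edges. Swaps of size at most $\gamma m$ therefore cannot take one of them out of its set without exceeding $\gamma n^2\ge\gamma m^{4/3}$ butterflies. For comparison, a random graph with independent edges and the same density has fewer than $n^2/4$ butterflies on average.

Our second result shows that no degree sequence, however irregular, produces a barrier of larger order. Its proof is in Appendix~\ref{app:connect}.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Any two bipartite graphs with the same left and right degree sequences, $m$ edges, and at most $B$ butterflies are joined by a sequence of $2$-BSOs in which every graph has at most $C(B+m^{4/3})$ butterflies.
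\end{theorem}

Let $\tau(m,B,q)$ be the lowest ceiling under which swaps of size at most $q$ join every two graphs with equal degree sequences, at most $m$ edges, and at most $B$ butterflies. The ceiling also applies to the two graphs themselves.

\begin{corollary}\label{cor:tight}
For all sufficiently large $m$, all $0\le B\le m^2$, and all $2\le q\le\gamma m/2$,
\[
\tau(m,B,q)=\Theta(B+m^{4/3}),
\]
with universal implied constants.
\end{corollary}

Thus, in the worst case, rewiring a small constant fraction of the graph at each step gains only a constant factor over rewiring two edges.

Theorem~\ref{thm:lower} does not fix the degrees, so it also applies to soft constraints, the alternative suggested in Ref.~\cite{preti}. By mixing time we mean the time needed to reach total variation distance $1/4$ from the worst initial state.

\begin{corollary}\label{cor:soft}
Let $\gamma,n,d$ be as in Theorem~\ref{thm:lower}, with $n$ sufficiently large, and let $\beta\ge 20\ln n/(\gamma\sqrt n)$. Let $\pi$ be one of the following distributions on graphs with $n$ left and $n$ right nodes:
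\begin{enumerate}
\item[(a)] $\pi(G)\propto\exp(-\beta\,\bb(G))$ on the $d$-regular graphs;
\item[(b)] $\pi(G)\propto\exp\bigl(\tfrac12\beta\sqrt n\,|E|-\beta\,\bb(G)\bigr)$ on all graphs.
\end{enumerate}
Every Markov chain with stationary distribution $\pi$ that removes at most $\gamma n^{3/2}$ edges per step has mixing time at least $\frac14\exp(\gamma\beta n^2/4)$.
\end{corollary}

The proof of Theorem~\ref{thm:lower} has two parts. The set $\cA_p$ consists of the graphs of $\cW_n$ that are close to the point--line incidence graph of the projective plane over $\Fp$. We first show that a graph of $\cW_n$ that is fairly close to this plane must be much closer. This leaves a range of forbidden distances that a chain has to jump over. We then show that no graph of $\cW_n$ is close to the planes of two different primes.

For Theorem~\ref{thm:upper}, an arbitrary interpolation between the two graphs can fail, because two hubs with disjoint neighborhoods at both ends may share many neighbors on the way. We avoid this by making each low-degree node exchange all its high-degree neighbors at once. The resulting graphs have slightly wrong degrees, which we repair at the cost of few butterflies.

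\section{Discussion}

The impossibility result of Ref.~\cite{preti} does not depend on the constraint being exact. It persists for swaps of linear size, for graphs identified up to isomorphism, and for an additive tolerance of order $m^{4/3}$. Neither order can be increased: one swap of size at most $m$ joins any two graphs with equal degrees, and Theorem~\ref{thm:upper} bounds the ceiling.

In extremal graph theory, the closest results that we know concern supersaturation and stability. Nagy~\cite{nagy} studied the least number of 4-cycles in bipartite graphs with more edges than a projective plane. He, Ma, and Yang~\cite{he} showed that, for large even $s$, a 4-cycle-free graph on $s^2+s+1$ nodes lies in a polarity graph if it comes within about $s/2$ edges of the upper bound $s(s+1)^2/2$. Our Lemma~\ref{lem:rigid} assumes closeness to a given plane. In exchange, it tolerates a constant fraction of wrong edges and a constant fraction of the random number of butterflies, and the barrier needs both.

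The results have limits. Our value of $\gamma$ is about $10^{-47}$, so it gives no numerical guidance at realistic sizes. The hard ensembles have fewer butterflies than random graphs, whereas empirical networks often have more. Finally, Theorem~\ref{thm:upper} does not bound the mixing time, nor how far the count may \emph{fall} along the way. It would be interesting to find the narrowest two-sided window that suffices when $B$ is much larger than $m^{4/3}$.

\begin{thebibliography}{99}
\bibitem{ryser} H. J. Ryser, \emph{Combinatorial Mathematics} (1963), Ch.~6.
\bibitem{tabourier} L. Tabourier, C. Roth, and J.-P. Cointet, Generating constrained random graphs using multiple edge switches, ACM J. Exp. Algorithmics \textbf{16} (2011).
\bibitem{preti} G. Preti, G. De Francisci Morales, and M. Riondato, An impossibility result for Markov Chain Monte Carlo sampling from micro-canonical bipartite graph ensembles, arXiv:2308.10838.
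\bibitem{gim} G. Gim and S. H. Lee, Network embedding inconsistency distills structural information beyond density, degrees, and modules, arXiv:2612.00875.
\bibitem{foster} D. Foster, J. Foster, M. Paczuski, and P. Grassberger, Clustering phase transitions and hysteresis: pitfalls in constructing network ensembles, arXiv:0911.2055.
\bibitem{cooper} C. Cooper, M. Dyer, and C. Greenhill, Triangle processes on graphs with given degree sequence, arXiv:2301.08499.
\bibitem{fischer} R. Fischer, J. C. Leit\~ao, T. P. Peixoto, and E. G. Altmann, Sampling motif-constrained ensembles of networks, arXiv:1507.08696.
\bibitem{nishimura} J. Nishimura, Swap connectivity for two graph spaces between simple and pseudo graphs and disconnectivity for triangle constraints, arXiv:1704.01951.
\bibitem{nagy} Z. L. Nagy, Supersaturation of $C_4$: from Zarankiewicz towards Erd\H{o}s--Simonovits--Sidorenko, arXiv:1711.09282.
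\bibitem{he} J. He, J. Ma, and T. Yang, Some exact results on 4-cycles: stability and supersaturation, arXiv:1912.00986.
\bibitem{joints} L. Guth and N. H. Katz, Adv. Math. \textbf{225}, 2828 (2010); H. Kaplan, M. Sharir, and E. Shustin, Discrete Comput. Geom. \textbf{44}, 838 (2010); R. Quilodr\'an, SIAM J. Discrete Math. \textbf{23}, 2211 (2010).
\bibitem{sw} T. Sz\H{o}nyi and Zs. Weiner, A stability theorem for lines in Galois planes of prime order, Des. Codes Cryptogr. (2012), pp.~103--108.
\bibitem{blokhuis} A. Blokhuis, On the size of a blocking set in $PG(2,p)$, Combinatorica \textbf{14}, 111 (1994).
\bibitem{blr} M. Blum, M. Luby, and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, J. Comput. Syst. Sci. \textbf{47}, 549 (1993).
\bibitem{ban} W. Banaszczyk, Balancing vectors and Gaussian measures of $n$-dimensional convex bodies, Random Struct. Algorithms \textbf{12}, 351 (1998).
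\bibitem{et} S. Even and R. E. Tarjan, Network flow and testing graph connectivity, SIAM J. Comput. \textbf{4}, 507 (1975).
\bibitem{ktv} R. Kannan, P. Tetali, and S. Vempala, Simple Markov-chain algorithms for generating bipartite graphs and tournaments, Random Struct. Algorithms \textbf{14}, 293 (1999).
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

Throughout this appendix, $p$ is a sufficiently large prime, $k=p+1$, and $N=k^2-k+1$. The projective plane $\Pi_p$ over $\Fp$ has $N$ points and $N$ lines. A point--line pair is a \emph{flag} if it is incident and an \emph{antiflag} otherwise. There are $Nk$ flags.

A \emph{placement} of a graph $G$ maps its left nodes injectively to points and its right nodes injectively to lines. Let $\mu_p(G)$ be the minimum, over all placements, of the number of flags that are not images of edges. This quantity is invariant under isomorphism, and for graphs on the same nodes
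\begin{equation}\label{eq:lip}
\mu_p(G')\le\mu_p(G)+|E(G)\setminus E(G')|.
\end{equation}
The main step toward Theorem~\ref{thm:lower} is the following lemma. Set $\varepsilon=10^{-11}$.

\begin{lemma}\label{lem:rigid}
Let $G$ have at most $N$ nodes on each side and maximum degree at most $k$, and let $D=Nk-|E(G)|$. If $\mu_p(G)\le\varepsilon k^3$, then
\[
\mu_p(G)\le\varepsilon^{-1}\bigl(D+\bb(G)/k\bigr).
\]
\end{lemma}

Its proof uses two technical lemmas. The first adapts the polynomial argument for the joints problem~\cite{joints}. The \emph{fan} of an antiflag $(P,\ell)$ is the set of the $k$ flags $(Q,PQ)$ with $Q\in\ell$. These are the middle edges of the paths of length three from $P$ to $\ell$ in the incidence graph.

\begin{lemma}\label{lem:fans}
Let $M$ be a set of at most $10^{-4}k^3$ flags. Let $F$ be a set of antiflags in which no point or line occurs more than $k/50$ times. If the fan of each member of $F$ has at least $k/2$ flags in $M$, then $|F|\le|M|/10$.
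\end{lemma}

\begin{proof}
Choose a line at infinity and a vertical direction. Let $F_0\subseteq F$ consist of the antiflags with an affine point and a non-vertical affine line. By averaging over the choice, we may assume $|F_0|\ge(1-2k/N)|F|$.

Represent the flag with point $(x,y)$ and slope $a$ by $(x,y,a)\in\Fp^3$, and let $M_0$ be the set of flags of $M$ of this form. Apart from two flags, the fan of the point $(x_0,y_0)$ and the line $y=a_0x+b_0$ is the curve
\begin{equation}\label{eq:curve}
x\longmapsto\Bigl(x,\ a_0x+b_0,\ \frac{a_0x+b_0-y_0}{x-x_0}\Bigr),\qquad x\ne x_0 .
\end{equation}

Starting from $M_0$ and $F_0$, repeatedly delete any flag that lies on at most $k/50$ remaining curves, and any antiflag whose curve has at most $k/4$ remaining flags. If everything is deleted, counting flag--curve incidences gives
\[
(k/2-2)|F_0|\le (k/50)|M|+(k/4)|F_0| ,
\]
which implies the lemma for large $p$. So suppose that a nonempty set $M_1$ of flags remains.

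Let $f$ be a nonzero polynomial of least degree $\delta$ that vanishes on $M_1$. Counting monomials gives $\delta\le(6|M|)^{1/3}<k/8$. On the curve~\eqref{eq:curve}, $(x-x_0)^\delta f$ is a polynomial in $x$ of degree at most $2\delta<k/4$. Hence $f$ vanishes identically, as a rational function, on every remaining curve.

We claim that the gradient of $f$ vanishes at each flag of $M_1$. A translation and a shear of the plane move this flag to $(0,0,0)$, and they act on $(x,y,a)$ by an invertible affine map. A curve through the origin belongs to a point $(-1/s,0)$ and a line $y=x/r$, with $rs\ne0$. It has the parametrization
\[
x=rt,\qquad y=t,\qquad a=\frac{st}{1+rst}=st-rs^2t^2+\cdots .
\]
Write $f=\alpha_1x+\alpha_2y+\alpha_3a+f_2(x,y,a)+\cdots$, where $f_2$ is the quadratic part. The coefficients of $t$ and $t^2$ give
\[
\alpha_1r+\alpha_2+\alpha_3s=0,\qquad f_2(r,1,s)-\alpha_3rs^2=0 .
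\]
If $\alpha_1\alpha_3\ne0$, eliminating $r$ yields a cubic in $s$ with leading coefficient $\alpha_3^2/\alpha_1$. Then at most three remaining curves pass through the flag. If exactly one of $\alpha_1,\alpha_3$ is nonzero, the first equation determines $r$ or $s$. The antiflags then share a line or a point, so there are at most $k/50$ of them. Both cases contradict the survival of the flag. Thus $\alpha_1=\alpha_3=0$, and the first equation gives $\alpha_2=0$.

By the minimality of $\delta$, all partial derivatives of $f$ are zero polynomials. As $\delta<p$, the polynomial $f$ is a nonzero constant, which cannot vanish on $M_1$.
\end{proof}

The second lemma is a weak form of a theorem of Sz\H{o}nyi and Weiner~\cite{sw}. We include a proof by the lacunary polynomial method of R\'edei and Blokhuis~\cite{blokhuis}.

\begin{lemma}\label{lem:block}
If a set $S$ of at most $k$ points of $\Pi_p$ meets all but at most $10^{-4}k^2$ lines, then some line contains at least $0.98k$ points of $S$.
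\end{lemma}

\begin{proof}
We prove the dual statement. Let $\lambda_1,\dots,\lambda_s$, with $s\le k$, be the linear forms of lines that cover all but $z\le10^{-4}k^2$ points. Since $sk\ge N-z$, we have $s\ge0.999k$. Put $e=\lfloor k/70\rfloor$. As $\binom{e+2}2>z$, some nonzero form $g$ of degree $e$ vanishes on the uncovered points. Then $f=g\lambda_1\cdots\lambda_s$ vanishes on $\Fp^3$.

At least $s-e$ of the linear forms do not divide $g$. Take any one of them, say $\lambda_1$. Since $s-1<k$, we can choose coordinates in which $\lambda_1=x_3$ and none of the other lines contains $(1:0:0)$. Polynomial division gives $f=\sum_{i=1}^3A_i(x_i^p-x_i)$ with $\deg A_i\le e+1$. Therefore
\[
h(t):=\frac{\partial f}{\partial x_3}(t,1,0)=U(t)t^p+V(t),\qquad \deg U\le e,\quad \deg V\le e+1 .
\]
Also $h(t)=g(t,1,0)\prod_{i\ge2}\lambda_i(t,1,0)\ne0$. So $h$ is divisible by $\prod_j(t-t_j)^{m_j}$, where the $t_j$ are the distinct points at which the other lines meet $\lambda_1$, and $\sum_jm_j=s-1$. In particular $U\ne0$.

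The polynomial $Uh'-U'h=UV'-U'V$ has degree at most $2e$. If it is zero, then $V/U$ is a constant $\xi$, because both degrees are below $p$. In that case $h=U(t)(t+\xi)^p$. At least $s-e\ge0.98k$ of the lines then pass through one point, as required. If it is nonzero, then $\sum_j(m_j-1)\le2e$, so $\lambda_1$ has at least $s-1-2e$ points that are covered more than once.

If the second case holds for every line that does not divide $g$, the number of covered points is at most
\[
sk-\tfrac12(s-e)(s-1-2e)<0.6k^2<N-z,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Add isolated nodes until each side has $N$ nodes, and identify the nodes with points and lines through an optimal placement. Let $M$ be the set of flags that are not edges, and $F$ the set of edges that are not flags. Write $b=\bb(G)$. Then $\mu_p(G)=|M|=|F|+D$, and $\dd_F(v)\le\dd_M(v)$ for every node $v$. Call $v$ \emph{good} if $\dd_M(v)\le k/50$.

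\emph{Edges of $F$ between good nodes.} By Lemma~\ref{lem:fans}, at most $|M|/10$ of these have $k/2$ or more flags of their fan in $M$. Consider any other one, $(P,\ell)$. Of the $k$ paths of length three from $P$ to $\ell$ in the plane, fewer than $k/2$ have their middle edge in $M$. At most $2k/50$ have their first or last edge in $M$. So $(P,\ell)$ lies in at least $k/3$ butterflies that have no other edge in $F$. In total, at most $|M|/10+3b/k$ edges of $F$ join good nodes.

\emph{Nodes that are not good.} Set $\kappa=10^{-5}$. We claim that such a node $v$ satisfies at least one of
\[
\text{(i) } k-\dd_G(v)>\kappa k,\qquad
\text{(ii) } \bb_G(v)>\kappa k^2,\qquad
\text{(iii) } \sum_{u\in\Gamma_G(v)}\dd_M(u)>\kappa k^2 .
\]
Suppose that all three fail. By duality, assume that $v$ is a line, and put $S=\Gamma_G(v)$. For a line $w$, viewed as a set of points, let $t_w=|S\cap w\cap\Gamma_G(w)|$. Then
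\[
\sum_wt_w=\sum_{u\in S}(k-\dd_M(u))\ge(1-2\kappa)k^2,\qquad
\sum_{w\ne v}\binom{t_w}2\le\bb_G(v)\le\kappa k^2 .
\]
Since $t_v\le k$ and $t_w\le1+\binom{t_w}2$, at least $(1-3\kappa)k^2-k$ lines meet $S$. By Lemma~\ref{lem:block}, some line $w$ has $|S\cap w|\ge0.98k$. As $v$ is not good, $w\ne v$, and hence $|S\cap v|\le0.02k+1$.

Exchanging the positions of the nodes $v$ and $w$ cannot improve the placement. Therefore
\[
|\Gamma_G(w)\cap w|\ge|S\cap w|-|S\cap v|\ge0.96k-1 .
\]
The nodes $v$ and $w$ thus have at least $0.94k-1$ common neighbors among the $k$ points of $w$. This implies (ii), and the claim follows.

\emph{Counting.} At most $2D/(\kappa k)$ nodes satisfy (i), and at most $4b/(\kappa k^2)$ satisfy (ii). For (iii), the inequality $\cc_G\le1+\binom{\cc_G}2$ gives
\begin{align*}
\sum_{v\in R}\Bigl(\sum_{u\in\Gamma_G(v)}\dd_M(u)\Bigr)^2
&=\sum_{u\in L}\dd_G(u)\dd_M(u)^2+\sum_{u\ne u'}\cc_G(u,u')\dd_M(u)\dd_M(u')\\
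&\le k^2|M|+|M|^2+2k^2b ,
\end{align*}
and likewise on the other side. For $k\ge1/\varepsilon$, the number of edges at nodes satisfying (iii) is therefore at most
\[
\frac{2k\,(k^2|M|+|M|^2+2k^2b)}{\kappa^2k^4}\le0.4|M|+\frac{4b}{\kappa^2k}.
\]
Adding the bounds, we obtain
\[
|M|-D=|F|\le\frac{|M|}2+\frac{2D}{\kappa}+\Bigl(3+\frac4\kappa+\frac4{\kappa^2}\Bigr)\frac bk ,
\]
which implies $|M|\le10^{11}(D+b/k)$.
\end{proof}

To separate different primes, we use the self-correction argument of Blum, Luby, and Rubinfeld~\cite{blr}.

\begin{lemma}\label{lem:sep}
Let $p'\ne p$ be a prime. A subgraph $H$ of the incidence graph of $\Pi_p$ with at least $0.99Nk$ edges has no placement in $\Pi_{p'}$ that maps every edge to a flag.
\end{lemma}

\begin{proof}
Suppose that it has one. Choose uniformly a point $O$ of $\Pi_p$ and three distinct lines $\ell_1,\ell_2,\ell_3$ through it. Call a line $\ell\not\ni O$ \emph{intact} if $H$ contains the nine flags $(O,\ell_i)$, $(\ell\cap\ell_i,\ell_i)$, and $(\ell\cap\ell_i,\ell)$. For uniform $\ell$, each of these is a uniform flag. We can therefore fix a choice with at least $0.91p^2$ intact lines.

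Take coordinates in which $\ell_1$ and $\ell_3$ are the vertical lines over $0$ and $1$, and $\ell_2$ is at infinity. The line with intercept $x$ and slope $y$ meets $\ell_1,\ell_2,\ell_3$ in the points labeled $x$, $y$, $x+y$. The images of the $\ell_i$ are distinct concurrent lines of $\Pi_{p'}$, which we label in the same way. The placement gives maps $f_1,f_2,f_3\colon\Fp\to\mathbb F_{p'}$, defined arbitrarily at points that lie on no intact line, such that
\[
f_1(x)+f_2(y)=f_3(x+y)
\]
for at least $0.91p^2$ pairs $(x,y)$. Moreover, $f_1$ is injective on a set of at least $0.91p$ elements.

Fix $h\in\Fp$. Comparing $(x,y)$ with $(x+h,y)$ shows that $f_1(x+h)-f_1(x)=f_3(z+h)-f_3(z)$ for at least $0.82p^2$ pairs $(x,z)$. For a suitable $z$, we obtain a value $\psi(h)$ with $f_1(x+h)-f_1(x)=\psi(h)$ for at least $0.82p$ values of $x$. As $3\cdot0.18<1$, it follows that $\psi(h+h')=\psi(h)+\psi(h')$ for all $h,h'$. Since $p\ne p'$, we get $\psi=0$. So $f_1(x+1)=f_1(x)$ for at least $0.82p$ values of $x$. But injectivity gives $f_1(x+1)\ne f_1(x)$ for at least $0.82p$ values, a contradiction.
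\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma=(\varepsilon^2/24)^2$. For each prime $p$ in the stated range, $n<N$ and $n^{3/2}\le Nk\le k^3\le(1+4\gamma)n^{3/2}$. Define
\[
\cA_p=\{G\in\cW_n:\ \mu_p(G)\le\varepsilon n^{3/2}/4\}.
\]
This set is closed under isomorphism. For each $d\le j\le\lfloor n/p\rfloor$, Appendix~\ref{app:gen} constructs a $j$-regular subgraph of the incidence graph of $\Pi_p$ with $n$ nodes per side. It has no butterflies, and its value of $\mu_p$ is $Nk-jn\le5\gamma n^{3/2}$, so it lies in $\cA_p$. The range of $j$ is nonempty for large $n$, because $1/(1+\gamma)>1-\gamma$. This proves property~1.

For any $G\in\cW_n$, Eq.~\eqref{eq:first} gives
\[
\sum_{a\in R}(\dd_G(a)-\sqrt n)^2\le2n^2+2\bb(G)-(2\sqrt n-1)|E(G)|\le5\gamma n^2 .
\]
Hence $\sum_v|\dd_G(v)-\sqrt n|\le\sqrt{5\gamma}\,n^{3/2}$ on each side. In particular, $|E(G)|\le(1+\sqrt{5\gamma})n^{3/2}$. Also, deleting at most $5\sqrt\gamma\,n^{3/2}$ edges leaves a graph $G^-$ of maximum degree at most $k$, and
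\[
Nk-|E(G^-)|+\bb(G^-)/k\le(6\gamma+5\sqrt\gamma)n^{3/2}\le6\sqrt\gamma\,n^{3/2}.
\]
If $\mu_p(G)\le\varepsilon n^{3/2}/2$, then $\mu_p(G^-)\le\varepsilon k^3$ by Eq.~\eqref{eq:lip}. Lemma~\ref{lem:rigid} then yields
\[
\mu_p(G)\le\mu_p(G^-)\le6\varepsilon^{-1}\sqrt\gamma\,n^{3/2}=\varepsilon n^{3/2}/4 .
\]
Thus every graph of $\cW_n\setminus\cA_p$ has $\mu_p>\varepsilon n^{3/2}/2$. Property~2 follows from Eq.~\eqref{eq:lip}, since $\varepsilon/4>\gamma$.

Finally, suppose that $G\in\cA_p\cap\cA_{p'}$ with $p\ne p'$. Each of the two optimal placements maps at least $(1-\varepsilon/4)n^{3/2}$ edges to flags. By the upper bound on $|E(G)|$, at least $(1-\varepsilon)n^{3/2}\ge0.99Nk$ edges are mapped to flags by both. This contradicts Lemma~\ref{lem:sep}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bound is Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} with $n=\lfloor m^{2/3}\rfloor$ gives $\tau\ge\gamma n^2$. For $m^{4/3}\le B\le m^2$, the complete bipartite graph with $\lfloor B^{1/4}\rfloor$ nodes per side is an admissible endpoint, so $\tau=\Omega(B)$.
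\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soft}]
Let $\mathcal B$ be the set of states outside $\cW_n$. We show that each of the two smallest primes $p>\sqrt n$ satisfies
\begin{equation}\label{eq:ratio}
\pi(\mathcal B)/\pi(\cA_p)\le\exp(-\gamma\beta n^2/4).
\end{equation}
In case (a), $\cA_p$ contains a state of weight $1$. There are at most $n^{2dn}\le\exp(\gamma\beta n^2/10)$ states, and those in $\mathcal B$ have weight at most $\exp(-\gamma\beta n^2)$.

In case (b), we have $p=(1+o(1))\sqrt n$, so the $\lfloor n/p\rfloor$-regular graph in $\cA_p$ has weight $\exp((1/2-o(1))\beta n^2)$. Consider a graph with $xn^{3/2}$ edges and $yn^2$ butterflies. Its weight is at most
\[
n^{-2|E|}\exp\bigl(((1/2+\gamma/10)x-y)\beta n^2\bigr).
\]
Equation~\eqref{eq:first} and the Cauchy--Schwarz inequality give $x^2-xn^{-1/2}\le1+2y$, so $x\le1+y+n^{-1/2}$. A graph in $\mathcal B$ has $x<1-\gamma$ or $y>\gamma$. In both cases, $(1/2+\gamma/10)x-y\le1/2-\gamma/3$. Since $\sum_Gn^{-2|E|}=(1+n^{-2})^{n^2}<3$, Eq.~\eqref{eq:ratio} follows.

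One of the two primes has $\pi(\cA_p)\le1/2$. Start the chain from $\pi$ conditioned on this set. At all times its law is at most $\pi/\pi(\cA_p)$, and it can leave $\cA_p$ only by entering $\mathcal B$. After $t$ steps, its total variation distance from $\pi$ is therefore at least $1/2-t\exp(-\gamma\beta n^2/4)$. By convexity, the same bound holds for some initial state.
\end{proof}

\section{Regular Graph Generator}\label{app:gen}

Affine planes are a standard source of regular butterfly-free graphs. The following version has exactly $n$ nodes per side, for any prime $p>\sqrt n$.

Write $n=jp+r$ with $0\le r<p$, so that $j\le p-1$. Choose $X\subseteq\Fp\setminus\{0\}$ with $|X|=j$, and $I\subseteq\Fp$ with $|I|=r$. Denote the line $y=ax+b$ by $[a,b]$, and take
\[
L=(X\times\Fp)\cup(\{0\}\times I),\qquad
R=\{[1/x,b]:x\in X,\ b\in\Fp\}\cup\{[0,b+1]:b\in I\}.
\]
The edges are the incidences between $L$ and $R$, with two exceptions. We omit the incidences between points with $x=0$ and lines of slope $0$. We also omit the incidence between $(x,b+1)$ and $[1/x,b]$ for each $x\in X$ and $b\in I$.

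Every point of $L$ lies on $j$ lines of $R$ with nonzero slope. A point $(x,y)$ with $x\in X$ gains a horizontal line exactly when $y-1\in I$, which is exactly when it loses an incidence by the second exception. Likewise, every line of $R$ contains $j$ points with $x\in X$. A line $[1/x,b]$ gains the point $(0,b)$ exactly when it loses $(x,b+1)$. The graph is therefore $j$-regular. A regular bipartite graph of positive degree has a perfect matching, and removing such matchings gives every smaller degree.

\section{Connecting Arbitrary Bipartite Graphs under a Ceiling}\label{app:connect}

This appendix proves Theorem~\ref{thm:upper}. Let $G$ and $G'$ be the two graphs, and let $d_v$ be their common degrees. We discard isolated nodes and assume $m\ge1$. Set $T=2(B+m^{4/3})^{1/4}$, so that $T\ge2$, $m\le T^3$, and $B\le T^4$. We seek a path with ceiling $O(T^4)$. All implied constants are universal.

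We identify a graph $X$ with its edge set and with its biadjacency matrix. Its Schatten $4$-norm $\|X\|$ satisfies
\begin{equation}\label{eq:norm}
\|X\|^4=\operatorname{tr}\bigl((XX^\top)^2\bigr)=4\bb(X)+\sum_{v\in L\cup R}\dd_X(v)^2-|X|\le|X|^2 .
\end{equation}
Call $X$ \emph{thin} if $\|X\|=O(T)$. Subgraphs of thin graphs are thin. So are graphs with $O(T^2)$ edges and, by the triangle inequality, unions of a bounded number of thin graphs.

A node is \emph{heavy} if $d_v>4T$, and \emph{light} otherwise. Each side has at most $T^2/4$ heavy nodes. The edges of any graph split into four \emph{blocks}, according to the types of their left and right ends. By Eq.~\eqref{eq:norm}, the light--light blocks of $G$ and $G'$ are thin. By Eqs.~\eqref{eq:first} and~\eqref{eq:norm}, their heavy--heavy blocks have norm at most $(8B+T^4/8+m)^{1/4}\le2T$.

The heavy--heavy block of $G\cup G'$ thus has norm at most $4T$. The largest singular value of a bipartite graph is at least its minimum degree, so every subgraph of this block has a node of degree at most $4T$. Removing such nodes in turn, we orient the block with all out-degrees at most $4T$.

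An \emph{item} is either a light node, standing for all the pairs it forms with heavy nodes, or a heavy--heavy edge of $G\cup G'$. There are at most $4m$ items. For a set $S$ of items, let $H_S$ agree with $G'$ on the items in $S$, agree with $G$ on the other items, and have no light--light edges. A light node $v$ has degree at most $d_v$ in $H_S$.

\begin{lemma}\label{lem:thin}
If $J\subseteq H_S\cup X$ with $X$ thin, and $\dd_J(v)\le2d_v$ for all $v$, then $\bb(J)=O(T^4)$.
\end{lemma}

\begin{proof}
Write $t_+=\max(t,0)$, and note that $\binom t2\le(t-1)_+^2\le2\binom t2$ for integers $t\ge0$. Split $J$ into the part $J_1$ at heavy right nodes and the part $J_2$ at light right nodes. For each pair of left nodes, $(\cc_J-1)_+\le(\cc_{J_1}-1)_++\cc_{J_2}$. By Eq.~\eqref{eq:second}, $\sum\cc_{J_2}^2=4\bb(J_2)+O(mT)$. Hence
\[
\bb(J)=O\bigl(\bb(J_1)+\bb(J_2)+T^4\bigr).
\]
Splitting the left nodes in the same way, we see that it suffices to treat each block of $J$ separately.

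The light--light and heavy--heavy blocks are thin. By symmetry, it remains to consider the block with heavy left and light right nodes. Write it as $A+Y$, with $A\subseteq H_S$ and $Y\subseteq X$. A light node takes all its edges of $A$ from just one of $G$ and $G'$. For left nodes $u\ne u'$, the value $\cc_A(u,u')$ is therefore at most the number of their common light neighbors in $G$ plus the corresponding number in $G'$. Equation~\eqref{eq:second} gives $\sum_{u\ne u'}\cc_A(u,u')^2=O(T^4)$, and so $\bb(A)=O(T^4)$.

In the Frobenius norm, $\|YY^\top\|_{\rm F}=\|Y^\top Y\|_{\rm F}=O(T^2)$. Summing over light right nodes, and using $\cc_A\le1+(\cc_A-1)_+$, we get
\begin{align*}
\|YA^\top\|_{\rm F}^2&=\sum_a\dd_Y(a)\dd_A(a)+\sum_{a\ne a'}\cc_Y(a,a')\cc_A(a,a')\\
&\le O(mT)+\sum_{u\in L}\dd_Y(u)^2+2\|Y^\top Y\|_{\rm F}\sqrt{\bb(A)}=O(T^4).
\end{align*}
The off-diagonal part of $(A+Y)(A+Y)^\top$ thus has Frobenius norm $O(T^2)$, so this block has $O(T^4)$ butterflies.
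\end{proof}

Call $S$ \emph{balanced} if $|\dd_{H_S}(v)-d_v|=O(T)$ for every heavy node $v$.

\begin{lemma}\label{lem:chain}
There is a sequence of balanced sets, from the empty set to the set of all items, in which consecutive graphs $H_S$ differ in $O(T^2)$ edges.
\end{lemma}

\begin{proof}
We use Banaszczyk's theorem~\cite{ban}: any finite family of vectors in $\mathbb R^h$ of Euclidean norm at most $1$ has a signed sum whose coordinates are all $O(\sqrt{\ln(2h)})$ in absolute value.

Assign to each item the change in the heavy degrees caused by adding it to $S$, and append a coordinate equal to $1$. These vectors have entries in $\{0,\pm1\}$, norm $O(\sqrt T)$, and dimension at most $T^2$. Given $S\subseteq S'$, apply the theorem to $S'\setminus S$ and add the items of positive sign to $S$. The size of the new set, and the heavy degrees of its graph, are within $\rho=O(\sqrt{T\ln T})$ of the averages of those for $S$ and $S'$.

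Start from the empty set and the full set, for which the heavy degrees are exact. Insert a new set between every two consecutive sets, and repeat for $\lceil\log_2(4m)\rceil$ rounds. All heavy degrees are then correct up to $\rho\lceil\log_2(4m)\rceil=O(T)$. Consecutive sets differ in at most $1+2\rho$ items, each of which involves at most $8T$ edges.
\end{proof}

\begin{lemma}\label{lem:repair}
For every balanced $S$, there are a thin graph $X$ and a graph $G_S\subseteq H_S\cup X$ with degrees exactly $d_v$.
\end{lemma}

\begin{proof}
\emph{Removing surpluses.} Extend the orientation to $H_S$ by directing the other edges from their light to their heavy end. All out-degrees are at most $4T$. A heavy node of degree $d_v+s$ with $s>0$ has at least $s$ incoming edges, and we delete $s$ of them. No node loses more than $4T$ outgoing edges. In the resulting graph $H$, the \emph{deficits} $r_v=d_v-\dd_H(v)$ lie between $0$ and some $r=O(T)$. They have the same sum $\nu\le m$ on the two sides.

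\emph{Filling most deficits.} If $\nu<4$, skip this step. Otherwise give each node $r_v$ stubs, and match the left stubs to the right stubs uniformly at random. On each side, $\sum r_v^2\le r\nu$. Hence the new edges form $O((r\nu)^4/\nu^4)=O(T^4)$ butterflies and $O((r\nu)^2/\nu^2)=O(T^2)$ parallel pairs in expectation. By the orientation, the expected number that coincide with edges of $H$ is
\[
\frac1\nu\sum_{(u,a)\in H}r_ur_a\le\frac1\nu\sum_vr_v\cdot4Tr=O(T^2).
\]
By Markov's inequality, some matching meets all three bounds up to a constant factor. Discard its parallel and coinciding edges, and add the rest to $H$. The added graph is thin by Eq.~\eqref{eq:norm}. The result $H_1$ has total deficit $\nu_1=O(T^2)$ on each side, and $\bb(H_1)=O(T^4)$ by Lemma~\ref{lem:thin}.

\emph{Filling the remaining deficits.} Now direct the non-edges of the current graph from left to right, and its edges from right to left. Suppose that the total deficit on each side is $e>0$. The symmetric difference with $G$ then contains $e$ arc-disjoint directed paths from deficient left nodes to deficient right nodes. Take a shortest directed path between these two sets of nodes, of length $2\ell_e+1$, and exchange edges and non-edges along it. This lowers $e$ by one. Repeating until $e=0$ produces $G_S$, and adds at most
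\[
W=\sum_{e=1}^{\nu_1}(\ell_e+1)
\]
edges. It suffices to show $W=O(T^2)$. We use a layering argument in the manner of Even and Tarjan~\cite{et}.

Put $Z=8W+\sqrt{32\,\bb(H_1)}+r^2+\nu_1$. At any stage, a biclique with at least two nodes per side has at most $Z$ edges. Indeed, if it has $z>8W$ edges, then it has at least $z^2/16$ butterflies, at least half of which lie in $H_1$.

Fix a stage $e$, and measure distances from the set of deficient left nodes. Let $U_i$ be the set of left nodes at distance $2i$, and $V_i$ the set of right nodes at distance $2i+1$. Each of the $e$ disjoint paths uses an arc from $U_i$ to $V_i$, so $|U_i||V_i|\ge e$ for $0\le i\le\ell_e$.

For $2\le i<\ell_e$, let $x_i$ count the left nodes at distance at most $2i-2$. Let $y_i$ count the right nodes at distance at least $2i+1$, including the unreachable ones. These nodes form a biclique with at least two nodes per side, so $x_iy_i\le Z$. They include all deficient nodes, so $x_i,y_i\ge e/r$. The increasing sequence $x_i$ thus lies in $[e/r,\,Zr/e]$, an interval whose ends have ratio at most $(Z/e)^2$. If $i<j$ and $x_j\le2x_i$, the Cauchy--Schwarz inequality gives
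\[
(j-i)\sqrt e\le\sum_{t=i}^{j-1}\sqrt{|U_t||V_t|}\le\sqrt{(x_j-x_i)\,y_i}\le\sqrt Z .
\]
Grouping the $x_i$ into dyadic ranges, we find
\[
\ell_e+1=O\bigl(\sqrt{Z/e}\,(1+\ln(Z/e))\bigr)=O\bigl((Z/e)^{2/3}\bigr).
\]
Summing over $e$ gives $W=O(Z^{2/3}\nu_1^{1/3})$. So $Z=O(Z^{2/3}T^{2/3}+T^2)$, which forces $W\le Z=O(T^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:repair} to the sets of Lemma~\ref{lem:chain}. For the first and last sets we may take $G_S=G$ and $G_S=G'$, because their light--light blocks are thin. For consecutive sets $S$ and $S'$, the graph $J=G_S\cup G_{S'}$ lies in the union of $H_S$ and a thin graph. By Lemma~\ref{lem:thin}, $\bb(J)=O(T^4)$.

We join $G_S$ to $G_{S'}$ by the standard unwinding of alternating cycles~\cite{ktv}. Split their symmetric difference into edge-disjoint simple alternating cycles, and process these in turn. Write a cycle as $u_1a_1\cdots u_sa_s$, where the pairs $(u_i,a_i)$ are present and the other pairs of the cycle are absent. For $1\le i<s$, let swap $i$ replace
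\[
(u_1,a_i),\ (u_{i+1},a_{i+1})\qquad\text{by}\qquad(u_1,a_{i+1}),\ (u_{i+1},a_i).
\]
Let $1=i_1<\dots<i_t<s$ index the neighbors of $u_1$ on the cycle, and put $i_{t+1}=s$. For $j=t,t-1,\dots,1$, perform swaps $i_j,\dots,i_{j+1}-1$ in this order. Each such run slides one edge of $u_1$ through vacant positions. Every swap is therefore a valid $2$-BSO, and together they flip exactly the cycle.

At any time, only the sliding edge can lie outside $J$, and one edge belongs to at most $m$ butterflies. Every graph on the path thus has at most $\bb(J)+m=O(B+m^{4/3})$ butterflies.
\end{proof}

\end{document}
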